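# Hyperparameter-free Policy Selection without Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning-free methods for offline policy selection come in two kinds. Importance sampling needs no function approximation, but its cost is exponential in the horizon $H$. Tournaments such as BVFT have polynomial cost, but need accurate $Q$-functions among the candidates. We show that the coverage assumption behind BVFT removes the exponential dependence on $H$ by itself. Suppose transition probabilities are at most $C$ times some fixed distribution, and the data are short episodes with recorded action probabilities. We give a selector that uses no value functions, features or mixing assumption, and does not know $C$. For fixed $C$ and action coverage, it finds an $\epsilon$-best policy among $m$ candidates from $(H^{2(\lfloor C\rfloor-1)}/\epsilon)^{2+o(1)}\ln m$ episodes of logarithmic length. Both exponents are optimal, and the $o(1)$ cannot be removed. We also show that an exponent linear in $C$ remains necessary when the best candidate comes with its exact critic.

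## 1 Introduction and Related Works

Offline reinforcement learning (RL) typically produces many policies, and one must be chosen without running any of them. Importance sampling (IS) [PSS00] can make this choice with nothing to tune, but its variance grows exponentially with the horizon. Estimators that avoid this growth fit a value function or a density ratio [LLTZ18], and so need tuning themselves.

Zhang and Jiang [ZJ21] approached this dilemma through BVFT [XJ21], which compares candidate $Q$-functions in pairs. Later tournaments obtain faster rates under other conditions [LZA+25, vdLSK26]. These guarantees all require an accurate candidate function: either $Q^\star$, or $Q^\pi$ for each policy being evaluated. In the actor-critic experiments of [ZJ21] the critics were poor, and the tuning-free selectors did not reliably beat a random ranking until the critics were refitted. This leads to our question:

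<p align="center"><b>Under the coverage assumption of BVFT, does policy selection need value functions at all?</b></p>

The assumption, known as pushforward coverage, is $P(s'|s,a)\le C\mu(s')$. Write $H=1/(1-\gamma)$ and
$$\Lambda:=H^{2(\lfloor C\rfloor-1)}/\epsilon .$$
We make three contributions.

1. We design Padé-IS, which estimates the first $\log_2 n$ expected rewards by IS and extrapolates them with small linear programs. It needs $\Lambda^{2+o(1)}\ln m$ episodes (Theorem 5). Thus, for every fixed $C$, selection is polynomial in the horizon and nearly parametric in $\epsilon$, with no realizability assumption.
2. We prove that every selector needs $\Omega(\Lambda^2)$ transitions (Theorem 7). The minimax horizon exponent is therefore exactly $4(\lfloor C\rfloor-1)$, and it jumps at each integer. We also show that the exact rate $\epsilon^{-2}$ is unattainable.
3. The BVFT-PE-Q rule of [ZJ21] is built for the case where some good actor has an accurate critic. We show that this case still requires $(H/C)^{\Omega(C)}$ episodes (Theorem 8). In contrast, having an accurate candidate critic for *every* policy gives a cost polynomial in $C$ [ZJ21, Theorem 4].

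The closest work is that of Sekhari et al. [SDMMS21], to whom the idea of extrapolating IS estimates is due. In an MDP of rank $d$, expected rewards obey a linear recurrence of order $d$. They use this to obtain $\tilde O(H^{4d}|\mathcal A|^{3d}\ln m/\epsilon^2)$ episodes, and show that exponential dependence on $d$ is necessary. Rank $d$ implies our assumption with $C\le d$, by averaging a barycentric spanner [AK08] of the transition rows. But $C=2$ permits arbitrarily large rank, and then no short recurrence exists. Low-rank approximation of pushforward MDPs [AFJKM24] does not bridge this gap: accuracy $\delta$ costs rank $\mathrm{poly}(1/\delta)$, while extrapolation amplifies errors exponentially in the rank. We replace the recurrence by a determinant whose growth is independent of the rank.

Hu and Wager [HW23] use short-window IS under a mixing assumption in partially observed problems, where the minimax rate is polynomially slower than $n^{-1/2}$. In our setting, bounded transition densities give $n^{-1/2+o(1)}$ even without mixing. The hardness results for trajectory data and policy learning in [JRSW24, KLS25, Li26] concern layered MDPs with coverage measured per layer, and do not conflict with ours.

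Several tools are borrowed. These are regularized Padé approximation [GGT13], analytic continuation under an a priori bound [Mil70], and Carleman's determinant inequality (see [Sim05]). Our lower bounds hide a small state inside a large observation space, as in [FKSX22, JRSW24]. We prove the versions that we use.

## 2 Preliminaries

**Markov Decision Processes (MDPs)** The state and action spaces $\mathcal S,\mathcal A$ are finite, and their sizes never enter our bounds. The transition function $P$, the initial distribution $d_0$ and the reward distributions are unknown. Rewards lie in $[0,1]$, the discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. A stationary, possibly stochastic policy $\pi$ has state transition matrix $P_\pi$ and mean reward vector $r_\pi$. Its expected rewards and normalized return are
$$u_t=d_0^\top P_\pi^t r_\pi,\qquad J(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^tu_t .$$

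**Offline Data** We observe $n$ independent episodes, started from $d_0$ and generated by a known logging policy $b$. Our algorithm reads only the first $k:=\lceil\log_2 n\rceil$ steps of each. The lower bounds allow any episode lengths fixed in advance.

**Policy Selection/Ranking** The candidates $\pi_1,\dots,\pi_m$, with $m\ge2$, are independent of the data. They satisfy $\pi_i(a|s)\le B\,b(a|s)$ for a known $B\ge1$. The regret of selecting $\pi_i$ is $\max_jJ(\pi_j)-J(\pi_i)$. We estimate all the returns to uniform accuracy, which also gives a ranking.

**Assumption 1.** There is a distribution $\mu$ on $\mathcal S$ with $P(s'|s,a)\le C\mu(s')$ for all $s,a,s'$.

In [XJ21, ZJ21], $\mu$ must be the state distribution of the data, and their constants $C_{\mathcal S},C_{\mathcal A}$ play the roles of our $C,B$. Here $\mu$ is arbitrary, and the algorithm knows neither $\mu$ nor $C$.

## 3 Background: Importance Sampling as a Power Series

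Fix a candidate $\pi$. Per-decision IS estimates $u_t$ by
$$\hat u_t:=\text{the average over episodes of }\ r_t\prod_{j=0}^t\frac{\pi(a_j|s_j)}{b(a_j|s_j)} .$$
This estimate is unbiased, but its terms can be as large as $B^{t+1}$. Define
$$F(z):=(1-z)\sum_{t\ge0}u_tz^t,\qquad \hat F(z):=(1-z)\sum_{t<k}\hat u_tz^t ,$$
so that $J(\pi)=F(\gamma)$. For a power series $g=\sum_jg_jz^j$, let $\|g\|_R:=\sum_j|g_j|R^j$. This norm is nondecreasing in $R$ and satisfies $\|gh\|_R\le\|g\|_R\|h\|_R$. Set
$$\rho:=\frac1{2B},\qquad \eta:=\frac{5B\,(1+\sqrt{\ln(mn)})}{\sqrt n}.$$

**Proposition 1.** *With probability at least $1-1/n$, every candidate satisfies $\|\hat F-F\|_\rho\le\eta$.*

*Proof.* Let $Z=\sum_{t<k}\rho^t|\hat u_t-u_t|$. Then $\mathbb EZ\le\sum_t\rho^tB^{t+1}/(2\sqrt n)\le B/\sqrt n$. Changing one episode changes $Z$ by at most $2B/n$. By McDiarmid's inequality and a union bound, with probability at least $1-1/n$ all candidates have $Z\le B(1+\sqrt{2\ln(mn)})/\sqrt n$. The omitted terms contribute $\sum_{t\ge k}\rho^tu_t\le2/n$. Multiplying by $\|1-z\|_\rho\le3/2$ gives the claim. ∎

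IS therefore determines $F$ at the parametric rate on a small disc. The difficulty is to continue $F$ from that disc to the point $\gamma$, which may lie within $O(1/H)$ of its poles.

## 4 Padé-IS with Automatic Radius Selection

We look for a denominator $q$ that cancels the poles, so that $qF$ is well behaved on a large disc. For polynomials $p,q$ of degree at most $k$ with $q(\gamma)=1$, define
$$\mathrm{loss}_R(p,q):=\eta^{-1}\|q\hat F-p\|_\rho+\|p\|_R+\|q\|_R. \tag{1}$$
Let $L(R)$ be the minimum of this loss. The radius $R$ is the only free parameter. As with the discretization resolution in [ZJ21], we choose it by minimizing over a grid:
$$\hat R\in\operatorname*{arg\,min}_{R\in\{2,4,\dots,2^k\}}\eta^{-\theta_R}L(R),\qquad \theta_R:=\frac{\ln(2B)}{\ln(2BR)}. \tag{2}$$
Let $(\hat p,\hat q)$ minimize (1) at $\hat R$. Padé-IS outputs $\hat J(\pi):=\hat p(\gamma)$ and ranks the candidates by $\hat J$.

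This rule has a guarantee that does not use Assumption 1. Define
$$N_R(\pi):=\inf\{\|p\|_R+\|q\|_R:\ p,q\text{ power series},\ qF=p,\ q(\gamma)=1\}.$$

**Proposition 2.** *If $\|\hat F-F\|_\rho\le\eta<1$, then for every $R\in\{2,4,\dots,2^k\}$,*
$$|\hat J(\pi)-J(\pi)|\le3N_R(\pi)^2\,\eta^{1-2\theta_R}.$$

*Proof.* Take $p,q$ with $qF=p$, $q(\gamma)=1$ and $N:=\|p\|_R+\|q\|_R<\infty$. Then $p(\gamma)=J(\pi)$.

We first bound $L(R)$. Let $p_>$ and $q_>$ collect the terms of degree above $k$. The pair $p^\circ=p-p_>$, $q^\circ=q-q_>+q_>(\gamma)$ is feasible, and $\|p^\circ\|_R+\|q^\circ\|_R\le N$. Since $R^{k+1}\ge2n$, we have $\|p-p^\circ\|_\rho\le\|p\|_R/n$ and $\|q-q^\circ\|_\rho\le\|q\|_R/n$. The coefficients of $F$ lie in $[-1,1]$, so $\|F\|_\rho\le2$. Hence
$$q^\circ\hat F-p^\circ=q^\circ(\hat F-F)+(q^\circ-q)F+(p-p^\circ)$$
has $\rho$-norm at most $(\eta+2/n)N\le2\eta N$. Thus $L(R)\le3N$, and (2) gives
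$$L(\hat R)\le3N\eta^{\theta_{\hat R}-\theta_R}. \tag{3}$$

Now let $E=\hat pq-p\hat q$, so that $E(\gamma)=\hat J(\pi)-J(\pi)$. With $R'=\min\{R,\hat R\}$, we have $\|E\|_{R'}\le NL(\hat R)$. Also
$$E=q\,[(\hat p-\hat q\hat F)+\hat q(\hat F-F)],$$
so $\|E\|_\rho\le\eta NL(\hat R)$. For $\theta=\theta_{R'}$ we have $\rho^{1-\theta}(R')^\theta=1$, and Hölder's inequality gives
$$|E(\gamma)|\le\|E\|_1\le\|E\|_\rho^{1-\theta}\|E\|_{R'}^{\theta}\le NL(\hat R)\,\eta^{1-\theta}.$$
Insert (3), use $\theta\le\theta_R+\theta_{\hat R}$, and take the infimum over $p,q$. ∎

Since $\theta_R\to0$ as $R\to\infty$, the rate is nearly parametric once $N_R$ is controlled at every radius.

## 5 Replacing Value Functions with Coverage

The natural denominator is $D(z):=\det(I-zP_\pi)$. Its degree can be as large as $|\mathcal S|$, but Assumption 1 controls it regardless of degree. Proofs for this section are in Appendix B.

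**Step 1: Bounding the Determinant from Above** Define
$$\kappa(\pi):=\frac{1-\gamma}{\det(I-\gamma P_\pi)} .$$

**Lemma 3.** *Under Assumption 1, $N_R(\pi)\le5\kappa(\pi)e^{5CR^2}$ for every $R\ge2$.*

**Step 2: Counting the Slow Modes** The horizon now enters only through $\kappa$. Each eigenvalue near $1$, other than the trivial one, costs at most a factor $H$. Coverage limits how many such eigenvalues there can be.

**Lemma 4.** *Under Assumption 1, with eigenvalues counted by algebraic multiplicity:*

*(i) $\kappa(\pi)\le H^{C-1}$.*

*(ii) If at most $j$ eigenvalues of $P_\pi$ lie within distance $g\in(0,1]$ of $1$, then $\kappa(\pi)\le c(C,g)H^{j-1}$.*

*(iii) $\kappa(\pi)\le c(C)H^{\lfloor C\rfloor-1}$.*

*The constants depend only on the indicated arguments.*

**Step 3: The Guarantee**

**Theorem 5.** *Suppose Assumption 1 holds and $\ell:=\ln(1/\eta)>1$. With probability at least $1-1/n$, every candidate satisfies*
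$$|\hat J(\pi_i)-J(\pi_i)|\le75\,\kappa(\pi_i)^2\,\eta\,\exp\Big(40C\sqrt\ell+\frac{8\ell\ln(2B)}{\ln\ell}\Big).$$
*Consequently, for fixed $C$ and $B$ and as $\Lambda\to\infty$, Padé-IS has regret at most $\epsilon$ with this probability using*
$$n=\Lambda^{2+O(1/\ln\ln\Lambda)}\,\ln m$$
*episodes of length $\lceil\log_2n\rceil$.*

The bound adapts to the instance. By Lemma 4(ii), the exponent is set by the actual number of slow modes. If $1$ is a simple eigenvalue and all others stay a fixed distance from it, the horizon disappears.

The estimator uses only rewards and action probabilities. It therefore also applies when the state is latent and the policies act on the current observation, since appending an observation to the state preserves $C$. It also allows dynamics that take several steps to spread out, as when noise drives only part of the state.

**Corollary 6.** *Fix $j\ge1$. The sample complexity in Theorem 5 holds for the same algorithm if Assumption 1 is replaced by the following: for each candidate $\pi$ there is a distribution $\mu_\pi$ with $P_\pi^j(s,s')\le C\mu_\pi(s')$ for all $s,s'$. The implied constant then also depends on $j$.*

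**Lower Bounds** We say that a selector *fails* on an instance if it picks the worse of two candidates with probability greater than $1/3$. All instances below have two actions and a uniform logger, so $B=2$. The selector sees the full states, actions and rewards.

*• Are the exponents right?* They are, and the subpolynomial factor is also needed.

**Theorem 7.** *Consider two candidates whose returns differ by $2\epsilon$, and a dataset with $T$ transitions in total.*

*(a) Let $d=\lfloor C\rfloor\ge2$. There is $c_d>0$ such that, for all $H\ge2$ and $\epsilon\le c_d$, every selector fails on some MDP satisfying Assumption 1 whenever*
$$T\le c_dH^{4(d-1)}/\epsilon^2 .$$

*(b) Let $C=2$ and $\gamma=0.9$. There is $c>0$ such that, for all small $\epsilon$, every selector fails on some MDP satisfying Assumption 1 whenever*
$$T\le\epsilon^{-2-c/\ln\ln(1/\epsilon)} .$$

Together with Theorem 5, this shows that for fixed $C,B\ge2$ and $\epsilon\le c_d$, the minimax number of transitions for choosing between two policies is $\Lambda^{2+o(1)}$.

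*• Does an accurate critic for the best actor remove the dependence on $C$ in the exponent?* It does not, even when the logger itself provides the coverage.

**Theorem 8.** *Let $d\ge1$ be an integer, $H\ge6d$, and $n\le\frac14(H/6d)^{d+1}$. Every selector that receives two pairs $(\pi_+,Q_+),(\pi_-,Q_-)$ and $n$ episodes fails on some instance with the following properties:*

- *$P(s'|s,a)\le36d\,\mu(s')$ and $d_0(s')\le36d\,\mu(s')$, where $\mu$ is the logger's normalized discounted state occupancy.*
- *The better policy $\pi_\sigma$ leads by at least $1/24$, and $Q_\sigma=Q^{\pi_\sigma}$ exactly.*

In particular, no choice of the trade-off weight in BVFT-PE-Q gives a guarantee polynomial in both $C$ and $H$ from one accurate pair.

## 6 Discussion and Conclusion

Pushforward coverage was introduced to make value-function selection possible. We have shown that it also permits policy selection without value functions, and we have determined the horizon exponent. What a full set of accurate critics adds is polynomial dependence on $C$. Some limitations remain.

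**Data Requirements** Padé-IS needs short episodes and logging probabilities, while BVFT needs neither. Stationarity also matters: encoding $H$ time steps in the state can multiply $C$ by $H$.

**Practical Performance** The $o(1)$ term decays slowly, and the bound is useful only for moderate $C$. We have not evaluated the method empirically.

**Stronger Assumptions** When $\mu$ must be the logger's occupancy, Appendix B.4 gives the lower exponent $4\lfloor C\rfloor-6$ for non-integer $C>2$. This leaves a gap of $H^2$. The exact exponent with one accurate critic is also open. Finally, our lower bounds concern selection, and do not cover methods that construct a new policy.

## A Algorithm Details

**Algorithm 1: Padé-IS**

**Input:** $n$ episodes, candidates $\{\pi_i\}_{i=1}^m$, logger $b$, ratio bound $B$, discount $\gamma$.

For each candidate $\pi_i$:

1. Compute $\hat u_0,\dots,\hat u_{k-1}$ and form $\hat F$.
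2. For $R=2,4,\dots,2^k$, minimize (1) subject to $q(\gamma)=1$.
3. Choose $\hat R$ by (2), and set $\hat J(\pi_i)=\hat p(\gamma)$.

**Output:** the candidates in descending order of $\hat J$.

**Computation** The loss (1) is a weighted sum of absolute values of linear forms in the coefficients of $p$ and $q$. Minimizing it is a linear program with $O(\log n)$ variables and constraints. The total cost is $O(mn\log n)$ operations and policy evaluations, plus $O(m\log n)$ such programs. This is linear in $m$, whereas BVFT is quadratic.

## B Proofs

In B.1 and B.2 we write $P$ for $P_\pi$.

### B.1 Proof of Lemma 3

Let $A$ be a real matrix with $|A(s,s')|\le C\mu(s')$ and absolute row sums at most $a$. Let $\lambda_i$ be its eigenvalues. Columns with $\mu(s')=0$ vanish, so deleting those states removes only zero eigenvalues. Apply Schur's inequality to $\mathrm{diag}(\mu)^{1/2}A\,\mathrm{diag}(\mu)^{-1/2}$ on the remaining states. This gives
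$$\sum_i|\lambda_i|^2\le\sum_{s,s'}\frac{\mu(s)A(s,s')^2}{\mu(s')}\le aC. \tag{4}$$
Also $|\operatorname{tr}A|\le C$. Since $|1-w|^2\le\exp(-2\operatorname{Re}w+|w|^2)$, for $a\le2$ we obtain
$$|\det(I-zA)|\le\exp(C|z|+C|z|^2)\qquad\text{for all }z\in\mathbb C. \tag{5}$$

Let $\nu=P^\top d_0$, so that $\nu\le C\mu$. Then (5) applies to $A=P$. It also applies to $A=P-r_\pi\nu^\top$, whose entries are differences of two numbers in $[0,C\mu(s')]$ and whose absolute row sums are at most $2$. Put $D_1(z)=\det(I-zP+z\,r_\pi\nu^\top)$. For $|z|<1$,
$$U(z):=\sum_tu_tz^t=u_0+z\,\nu^\top(I-zP)^{-1}r_\pi .$$
The matrix determinant lemma gives $D_1=D\,(1+U-u_0)$, that is,
$$DU=D_1-(1-u_0)D. \tag{6}$$

Because $P$ is stochastic, $D(1)=0$. Thus $q=\kappa D/(1-z)$ and $p=\kappa DU$ are polynomials with $qF=p$ and $q(\gamma)=1$. On $|z|=2R$, the right side of (5) is at most $e^{5CR^2}$, and $|1-z|\ge3$. Cauchy's estimate gives $\|g\|_R\le2\max_{|z|=2R}|g(z)|$ for any polynomial $g$. Hence $\|p\|_R\le4\kappa e^{5CR^2}$ and $\|q\|_R\le\kappa e^{5CR^2}$. ∎

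### B.2 Proof of Lemma 4

The argument is valid for every $\gamma\in(0,1)$.

**(i)** For $t\ge1$ we have $P^t(s,s')\le C\mu(s')$, so $0\le\operatorname{tr}P^t\le C$. Therefore
$$D(\gamma)=\exp\Big(-\sum_{t\ge1}\frac{\gamma^t\operatorname{tr}P^t}{t}\Big)\ge(1-\gamma)^C .$$

**(ii)** Let $h(w)=\ln|1-w|+\operatorname{Re}w$. Every eigenvalue has $|\lambda|\le1$, so $|1-\gamma\lambda|\ge1-\gamma$.

If $|1-\lambda|\le g$, then $\operatorname{Re}\lambda\ge0$ and $h(\gamma\lambda)\ge-\ln H$.

Otherwise $g<|1-\lambda|\le|1-\gamma\lambda|+(1-\gamma)\le2|1-\gamma\lambda|$. On the compact set $\{|w|\le1,\ |1-w|\ge g/2\}$, the function $h$ is continuous and is $O(|w|^2)$ at zero. Hence $h(w)\ge-c_g|w|^2$ there.

Summing over the eigenvalues and using (4) with $a=1$,
$$\ln D(\gamma)+\gamma\operatorname{tr}P\ge-j\ln H-c_gC .$$
Thus $\kappa\le e^{(1+c_g)C}H^{j-1}$.

**(iii)** Let $\tau\in(0,1/3)$, and let $j$ be the number of eigenvalues within $\tau^2$ of $1$. With $w_i=(1-\tau)\lambda_i$,
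$$\sum_i\frac{w_i^2}{1-w_i}=\sum_{t\ge2}(1-\tau)^t\operatorname{tr}P^t\le\frac C\tau .$$
Every term on the left has real part at least $-4|w_i|^2$. For $|w_i|\le1/2$ this follows from its modulus. For $|w_i|>1/2$, use
$$\frac{w^2}{1-w}=\frac1{1-w}-1-w,\qquad\operatorname{Re}\frac1{1-w}\ge\frac12 .$$
For each of the $j$ eigenvalues near $1$, the number $1-w_i$ lies within $\tau^2$ of $\tau$. Its reciprocal therefore has real part at least $1/(\tau+\tau^2)$, so the corresponding term has real part at least $1/\tau-3$.

By (4), $j(1/\tau-3)-4C\le C/\tau$, so
$$j\le C\,\frac{1+4\tau}{1-3\tau}.$$
Choose $\tau=\tau(C)$ small enough that the right side is below $\lfloor C\rfloor+1$. Then $j\le\lfloor C\rfloor$, and (ii) applies with $g=\tau^2$. ∎

### B.3 Proofs of Theorem 5 and Corollary 6

Let $R$ be the power of two in $[\ell^{1/4},2\ell^{1/4})$. Since $1<\ell\le\ln n$, it belongs to the grid. Propositions 1 and 2 and Lemma 3 bound the error by
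$$75\,\kappa^2e^{10CR^2}\,\eta\,e^{2\theta_R\ell}.$$
The first claim follows from $R^2\le4\sqrt\ell$ and $\theta_R\le4\ln(2B)/\ln\ell$.

For fixed $C$ and $B$, Lemma 4(iii) makes this bound at most $\epsilon\Lambda\exp(-\ell+O(\ell/\ln\ell))$. It is at most $\epsilon/2$ once
$$\ell\ge\ell_0:=(1+c/\ln\ln\Lambda)\ln\Lambda$$
for a suitable $c=c(C,B)$. This is achieved with $n=O(e^{2\ell_0}(\ln m+\ell_0))$. The regret is at most twice the largest estimation error. ∎

For Corollary 6, let $D(z)=\det(I-zP_\pi^j)$. Write $U(z)=\sum_{i<j}z^iU_i(z^j)$, where $U_i$ is the reward series of the chain $P_\pi^j$ started from $d_0^\top P_\pi^i$. Take
$$\kappa'=\frac{1-\gamma}{D(\gamma^j)},\qquad q(z)=\kappa'\frac{D(z^j)}{1-z},\qquad p(z)=\kappa'\sum_{i<j}z^i\,(DU_i)(z^j).$$
Then $qF=p$ and $q(\gamma)=1$. Applying (5) and (6) to $P_\pi^j$ gives $N_R\le\kappa'\exp(O_{C,j}(R^{2j}))$. Lemma 4(iii) at discount $\gamma^j$ gives
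$$\kappa'\le c(C)(1-\gamma)(1-\gamma^j)^{-\lfloor C\rfloor}\le c(C)H^{\lfloor C\rfloor-1}.$$
Repeat the proof above with $R$ of order $\ell^{1/(4j)}$. ∎

### B.4 Proof of Theorem 7

We build small MDPs with states $(v,x)$, where $v$ is visible and $x\in X_v$ is to be hidden. The logger, candidates and critics depend on the state only through $v$. The *visible data* are the observed $v$'s, actions and rewards.

**Lemma 9.** *Suppose two such MDPs order the two candidates in opposite ways, and their visible data have total variation distance at most $1/4$. Then every selector fails on some fully observed MDP that has the same returns, $Q$-values and coverage ratios as one of the two.*

*Proof.* For each $v$, independently draw a uniform bijection $\phi_v:X_v\times[M]\to[M|X_v|]$. Present the state as $(v,\phi_v(x,y))$, where $y$ is drawn uniformly from $[M]$ at every step. For fixed $\phi$ this is an MDP. Its values are unchanged, and so are its coverage ratios when $\mu(v,x)$ is spread uniformly over $y$.

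Suppose the data contain $T'$ states. The $y$'s are independent of the underlying trajectories, and are all distinct except with probability at most $T'^2/(2M)$. On that event, averaging over $\phi$ makes the labels for each $v$ a uniform sequence of distinct labels, independent of the $x$'s. The two mixtures of datasets therefore have distance at most $1/4+T'^2/(2M)$, which is below $1/3$ for large $M$.

Any selector then has average error probability above $1/3$. So it fails for one of the two MDPs and some $\phi$. ∎

In both parts of Theorem 7, $v$ is constant, rewards are Bernoulli, and the actions are *stay* and *reset*. Candidate $\pi_1$ always stays and $\pi_2$ always resets. By Pinsker's inequality, it suffices to bound the KL divergence of the visible data by $1/8$.

**Part (a): Construction** The hidden state is $x\in\{1,\dots,d\}$, initially $1$. Let $\Gamma^+$ be the generator of the walk on this path with rate one along each directed edge. Let $\Gamma^-$ be the same matrix with row $d$ set to zero. Put $\alpha=(1-\gamma)/(2\gamma)\le1/H$.

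In MDP $\pm$, *stay* has transition matrix $I+\alpha\Gamma^\pm$ and mean reward $(1+\beta\mathbf 1\{x=1\})/2$. The action *reset* moves to state $1$. Assumption 1 holds with uniform $\mu$ and coefficient $d$.

The normalized resolvent of $\pi_1$ is $G^\pm=(I-\Gamma^\pm/2)^{-1}$, which does not depend on $\gamma$. The resolvent identity and $G^-(d,1)=0$ give
$$g_d:=G^+(1,1)-G^-(1,1)=\tfrac12G^+(1,d)\,G^-(d-1,1)>0 .$$
Set $\beta=8\epsilon/g_d$, and take $c_d$ small enough that $\beta\le1/8$. The two possible values of $J(\pi_1)$ then differ by $4\epsilon$. Let the mean reward of *reset* be their midpoint.

**Part (a): Information** Condition on the actions. The maximal runs of *stay* are independent, and each starts in state $1$. Consider a run of length $t$.

Paths from $1$ to $1$ that avoid $d$ have the same probability in both MDPs. Those that visit $d$ make at least $2d-2$ moves, and each step moves with probability at most $2\alpha$. Hence the return probabilities at times up to $t$ differ by at most
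$$\Delta_t:=(2\alpha t)^{2d-2}.$$
Encode the rewards of the run as $\xi\in\{\pm1\}^t$. Their likelihood is
$$\mathcal L^\pm(\xi)=2^{-t}\sum_{I\subseteq\{0,\dots,t-1\}}\beta^{|I|}\Big(\prod_{i\in I}\xi_i\Big)\Pr{}^\pm[x_i=1\text{ for all }i\in I].$$
By the Markov property, each probability here is a product of $|I|$ return probabilities. It therefore differs between the MDPs by at most $|I|\Delta_t$. Thus
$$|\mathcal L^+(\xi)-\mathcal L^-(\xi)|\le2^{-t}\beta t(1+\beta)^{t}\Delta_t .$$
Also $\mathcal L^-(\xi)\ge2^{-t}(1-\beta)^t$, and $(1+\beta)^2/(1-\beta)\le3/2$. So the $\chi^2$ divergence of the run, and hence its KL divergence, is at most $\beta^2t^2\Delta_t^2(3/2)^t$.

The expected number of runs of length $t$ is at most $T2^{-t}$. The total KL divergence is therefore at most
$$T\beta^2\alpha^{4d-4}\sum_{t\ge1}(3/4)^t\,t^2(2t)^{4d-4}=O_d\big(T\epsilon^2H^{-4(d-1)}\big).$$
This is at most $1/8$ when $c_d$ is small enough. ∎

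**Remark (coverage by the logger).** Let *reset* draw a uniform state instead, and obtain $\Gamma^-$ by deleting the edge $\{d-1,d\}$ in both directions. The uniform distribution is now stationary in both MDPs. The logger's discounted occupancy is at least $(1-2/H)/d$ at each state, so for $H>2$ it dominates $P$ and $d_0$ with coefficient $d/(1-2/H)$.

Since $G^+(1,d)=G^+(1,d-1)/3$, the resolvent gap has magnitude $\frac13G^+(1,d-1)G^-(d-1,1)>0$. Couple the two walks by using the same proposed moves. Started from $1$, they can disagree on being at $1$ only after $2d-3$ proposals, so we may take $\Delta_t=(2\alpha t)^{2d-3}$. For runs that follow a reset, the first factor of each product is $1/d$ in both MDPs. The rest of the proof is unchanged, and gives $\Omega_d(H^{4d-6}/\epsilon^2)$.

**Part (b)** The hidden state consists of a stage in $\{1,\dots,K\}$ and a sign. MDP $\sigma\in\{\pm1\}$ starts at stage $1$ with sign $\sigma$. At every step the next stage is uniform. The sign is kept if the action is *stay* and the stage increases by exactly one. Otherwise it is redrawn uniformly. Transition probabilities are at most $1/K$ on $2K$ states, so Assumption 1 holds with $C=2$.

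The mean reward is $1/2$, except that *stay* at stage $K$ has mean $(1+\beta\cdot\text{sign})/2$, where $\beta\in(0,1]$.

Each drawn sign is at stage $K$ at most once. So the rewards are independent fair coins unless the initial sign is read. That requires the first $K$ actions to be *stay* and the stages to be $1,2,\dots,K$.

Put $a=\beta K^{-(K-1)}$. Given the actions, the rewards are therefore independent and fair, with one exception: after $K$ initial *stay* actions, $r_{K-1}$ has mean $(1+\sigma a)/2$. For $K\ge2$, the KL divergence per episode is at most $3a^22^{-K}$, and
$$J(\pi_1)-J(\pi_2)=\sigma(1-\gamma)\gamma^{K-1}a/2 .$$

Take the largest $K$ with $(1-\gamma)(\gamma/K)^{K-1}\ge4\epsilon$, and choose $\beta$ to make the gap $2\epsilon$. Then $K\sim\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. There are at most $T$ episodes, so the total divergence is $O(T\epsilon^2(2\gamma^2)^{-K})$. Since $2\gamma^2=1.62>1$, the claim follows. ∎

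### B.5 Proof of Theorem 8

**Construction** The visible state is a room $v\in\{+,-\}$ or an absorbing exit. Inside a room there is a hidden position $x\in\{1,\dots,3d\}$. The actions are $+$ and $-$. The reward is $1$ when the action equals the current room, and $0$ otherwise. Candidate $\pi_c$ always plays $c$.

Put $\alpha=(1-\gamma)/\gamma$, so that $3d\alpha\le6d/H\le1$. MDP $\sigma\in\{+,-\}$ has two kinds of transition inside the rooms:

- Action $-\sigma$ in room $-\sigma$ advances $x$ by one with probability $x\alpha$, and otherwise leaves it unchanged. Advancing from $3d$ leads to the exit.
- Every other room-action pair is *refreshing*. It exits with probability $\alpha$, and otherwise redraws $x$ uniformly in the same room.

The initial room and position are uniform, with one modification. In room $-\sigma$, an initial position $x\le d$ is shifted to $x+d$.

**Critics and Returns** Define
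$$Q_c(\text{room }c,a)=\mathbf 1\{a=c\}+H/2-1,\qquad Q_c(\text{room }{-c},a)=\mathbf 1\{a=-c\},\qquad Q_c(\text{exit},a)=0 .$$
These functions depend on neither $x$ nor $\sigma$. Since $\gamma(1-\alpha)=1-2/H$, the function $Q_\sigma$ satisfies the Bellman equation of $\pi_\sigma$ in MDP $\sigma$. Hence $Q_\sigma=Q^{\pi_\sigma}$ and $J(\pi_\sigma)=1/4$.

Under $\pi_{-\sigma}$ in room $-\sigma$, the waiting time $W_x$ at position $x$ has $\mathbb E\gamma^{W_x}=x/(x+1)$. The normalized value from $x$ is therefore
$$1-\prod_{y=x}^{3d}\frac y{y+1}=1-\frac x{3d+1}.$$
The shift increases the mean initial position by $d/3$. Thus
$$J(\pi_{-\sigma})=\frac14-\frac d{6(3d+1)}\le\frac14-\frac1{24}.$$

**Coverage** From a uniform position, either kind of transition exits with probability $\alpha$ and otherwise leaves the position uniform. For the advancing transition, this holds because the new mass at $x$ is
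$$\frac{1-x\alpha+(x-1)\alpha}{3d}=\frac{1-\alpha}{3d}.$$
With probability at least $1/4$, the logger starts in a given room and first takes a refreshing action. So every room-position pair has discounted occupancy at least
$$\frac14\cdot\frac1{3d}\cdot\frac1H\sum_{t\ge1}\Big(1-\frac2H\Big)^t=\frac1{12d}\Big(\frac12-\frac1H\Big)\ge\frac1{36d}.$$
The exit has occupancy at least $1/4$. This proves both coverage bounds.

**Information** Without the initial shift, the position stays uniform given the visible history. The exit probability is then always $\alpha$, so the visible data have the same law for both $\sigma$.

Couple a shifted episode with an unshifted one, using the same room and actions. The shift occurs with probability $1/6$. If neither copy exits before the first refreshing action, the two can be made identical from that action onward.

Both copies start at a position at most $2d$, so an earlier exit requires at least $d+1$ advances. The logger refreshes with probability $1/2$ at each step. Each successive advance therefore precedes the first refresh with conditional probability at most $3d\alpha$. The two visible episodes thus differ with probability at most $\frac13(6d/H)^{d+1}$.

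By the triangle inequality, the visible datasets of the two MDPs have distance at most $\frac23n(6d/H)^{d+1}\le1/6$. Lemma 9 completes the proof. ∎
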